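\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[sort]{natbib}
\usepackage{fullpage}

\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}
\newtheorem{defn}{Definition}

\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\cind}[3]{#1\ind #2\mid #3}
\newcommand{\rhsq}[3]{\rho^2_{#1#2\mid #3}}
\newcommand{\hyp}{\mathfrak{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PD}{\mathrm{PD}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}

\begin{document}

\title[]{Inequalities expressible by conditional independence in a Gaussian random vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Conditional independence relations, often involving an unobserved component, are known to imply inequalities between the squared partial correlations of a Gaussian random vector. We determine exactly what such relations can express. A set of positive definite matrices is the marginal model of a finite list of conditional independence relations if and only if it contains the identity, is invariant under rescaling of the components, and is semialgebraic over the rationals. In particular, every comparison of squared partial correlations has conditional independence conditions that are both necessary and sufficient. Conditioning sets of size two are enough, and those of size one are not. Alternatively, the relations can be taken to be the Markov properties of two directed acyclic graphs. If the unobserved variables may be Gaussian vectors of unspecified dimension, the characterisation holds with recursively enumerable unions of semialgebraic sets in place of semialgebraic sets.
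\end{abstract}

\keywords{Inequalities, conditional independence, graphical Markov models, hidden variables, semialgebraic sets, squared partial correlation.}

\maketitle

\section{Introduction}

A conditional independence relation says that an association is absent. Even so, a collection of such relations can constrain the strength of the associations that are present. \citet{cr2003} used this to order squared partial correlations on Gaussian polytrees. \citet{chaudhuri2014} isolated lists of relations that are responsible for such orderings, whatever the underlying graph. For example, his Theorem~2 shows that for jointly Gaussian components,
\begin{equation}\label{eq:basic}
\cind{a}{c}{x}\ \text{ and }\ \cind{ac}{z}{x}\ \text{ for some }x\quad\Longrightarrow\quad\rhsq{a}{c}{z}\le\rho^2_{ac}.
\end{equation}
Such comparisons are called \emph{qualitative}, because no numerical value enters the assumptions. \citet{ct2010} give similar results for regression coefficients.

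The component $x$ in \eqref{eq:basic} does not occur in the conclusion and need not be observed. The assumptions thus describe a set of covariance matrices of $(a,c,z)$, namely those that have a suitable extension. Sections~5 and~6 of \citet{chaudhuri2014} raise the questions of whether conditions of this kind are necessary, and whether other lists of relations yield comparisons. They also point out that $x$ has to be a single component. Behind these points lies one general problem. Which sets of covariance matrices can be described by conditional independence relations with unobserved variables?

Answers are available for particular models, such as the one-factor model \citep{bekker1987} and latent trees \citep{shiers2016}. Without unobserved variables, the models on four components have been listed \citep{lm2007,dx2010}. For arbitrarily many components, the implications among the relations have no finite complete characterisation \citep{sullivant2009}.

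In this article we solve the general problem. There are three evident restrictions on a set described in this way. It contains the identity matrix, it does not depend on the units or signs of the components, and it is given by polynomial equations and inequalities with integer coefficients. We show that there are no others. Hence every comparison of squared partial correlations, or of Gaussian mutual informations, is \emph{equivalent} to a qualitative assumption. We also show that the assumption can be graphical: it is enough to require that one distribution be Markov with respect to two directed acyclic graphs (DAGs). Finally, we remove the restriction to single components. With unobserved Gaussian vectors of unspecified dimension, the same sets can still be described, and so can many more. We characterise these sets as well.

The closest earlier work is that of \citet{boege2021}; see also \citet{boege2022}. He adapts the von Staudt constructions of projective geometry to encode a polynomial system by Gaussian conditional independence \emph{and dependence} statements, so that the statements can be satisfied exactly when the system can be solved. It follows that Gaussian conditional independence inference is as hard as the existential theory of the reals. We use two of his ideas: sums and products can be stored in covariances, and positive definiteness can be secured by making the added variables weakly correlated. Matrix versions of the von Staudt constructions are studied by \citet{kpy2023}, and \citet{li2021} encodes arithmetic by conditions on discrete auxiliary variables. Models given by a covariance graph together with a concentration graph are studied by \citet{bkkr2023}.

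Our problem asks for more than an encoding of solvability. A prescribed set of observed covariance matrices must be reproduced exactly, including its nearly singular members. Moreover, dependence statements, which keep a von Staudt construction from degenerating, are not available. We replace them by two small lists of independence relations. The first forces two squared correlations to be equal. The second makes any dependence among the observed components force a dependence, which may be arbitrarily weak, on an unobserved one. Both work in every dimension. All proofs are in Appendix~\ref{sec:proofs}.

\section{Inequalities expressed by conditional independence}\label{sec:main}

Let $V$ be a finite set of at least two scalar, jointly Gaussian components with mean zero. Write $\PD_V$ for the set of positive definite matrices $\Sigma=(\sigma_{ab})$ indexed by $V$, and $\rhsq{a}{c}{Z}$ for the squared partial correlation of $a$ and $c$ given $Z$. The corresponding mutual information is $-\frac12\log(1-\rhsq{a}{c}{Z})$. Juxtaposition denotes union.

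\begin{defn}\label{defn:hyp}
A \emph{hypothesis} $\hyp$ on $V$ consists of a finite set $H$ of auxiliary variables, disjoint from $V$, and a list of relations $\cind{u}{v}{W}$. Here $u\ne v$ belong to $V\cup H$ and $W\subseteq(V\cup H)\setminus\{u,v\}$. The \emph{order} of $\hyp$ is the largest size of a conditioning set $W$ in the list.

The set $\M(\hyp)$ consists of all $\Sigma\in\PD_V$ that extend to a Gaussian distribution on $V\cup H$ which satisfies the relations, has positive definite covariance, and in which each auxiliary variable is a scalar. The set $\M^*(\hyp)$ is defined in the same way, except that each auxiliary variable may be a vector of any finite dimension.
\end{defn}

The dimensions may depend on $\Sigma$, and clearly $\M(\hyp)\subseteq\M^*(\hyp)$. For Gaussian variables, a relation $\cind{T_1}{T_2}{W}$ between sets is equivalent to the relations between their members, so we use it as an abbreviation. A hypothesis never asserts that two variables are dependent.

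\begin{defn}
A set $M\subseteq\PD_V$ is \emph{admissible} if it contains the identity matrix, and $\Delta\Sigma\Delta\in M$ whenever $\Sigma\in M$ and $\Delta$ is a nonsingular diagonal matrix. A set is \emph{semialgebraic} if it is given by a finite Boolean combination of polynomial equations and inequalities with integer coefficients.
\end{defn}

\subsection{Scalar auxiliary variables}
Our main result is the following.

\begin{theorem}\label{thm:scalar}
For a set $M\subseteq\PD_V$ the following are equivalent.
\begin{enumerate}
\item[$(i)$] $M=\M(\hyp)$ for some hypothesis $\hyp$.
\item[$(ii)$] $M$ is admissible and semialgebraic.
\item[$(iii)$] $M=\M(\hyp)=\M^*(\hyp)$ for some hypothesis $\hyp$ of order at most two.
\end{enumerate}
\end{theorem}

The proof constructs $\hyp$ explicitly from a description of $M$. Part $(iii)$ is strong in both directions. Every matrix in $M$ has an extension by scalars, and no matrix outside $M$ has an extension even by vectors.

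A squared partial correlation is a rational function of $\Sigma$. It is unchanged by rescaling and vanishes at the identity. This gives the following.

\begin{cor}\label{cor:compare}
For any two squared partial correlations on $V$ there is a hypothesis $\hyp$ of order at most two such that
\[
\rhsq{a}{c}{Z}\le\rhsq{a'}{c'}{Z'}\quad\Longleftrightarrow\quad\Sigma\in\M(\hyp)\quad\Longleftrightarrow\quad\Sigma\in\M^*(\hyp).
\]
\end{cor}

The theorem applies equally to the condition $\rho_{ac}\rho_{ac\mid z}\ge0$, which rules out a reversal of sign, and to comparisons of the absolute regression coefficient of $a$ on $c$ under two conditioning sets. It applies to any inequality $\sum_jk_jI_j\ge0$ in which the $k_j$ are integers and the $I_j$ are conditional mutual informations. It also applies to conditions that do not look qualitative at all, such as $\rho^2_{ac}\le0.37$. A condition that fails at the identity, such as $\rho^2_{ac}\ge0.37$, can be expressed once the diagonal matrices are allowed as an alternative.

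\subsection{An explicit example}
The information inequality says that $\cind{c'}{a}{c}$ implies $\rho^2_{ac'}\le\rho^2_{ac}$ \citep[Theorem~1]{chaudhuri2014}. For positive definite $\Sigma$ the inequality is strict unless $\rho_{ac'}=0$. The assumption holds only on a hypersurface, so it is far from necessary. Five auxiliary variables give an exact condition.

\begin{prp}\label{prp:example}
Let $V=\{a,c,c'\}$ and $H=\{o,x,w,w',s\}$, and let $\hyp$ consist of
\begin{gather*}
\cind{o}{cc'}{a},\qquad\cind{o}{x}{c},\\
\cind{o}{xc'}{w},\qquad\cind{o}{xc'}{w'},\qquad\cind{w}{w'}{x},\qquad\cind{w}{w'}{c'},\\
s\ind a,\qquad\cind{a}{c'}{so}.
\end{gather*}
Then $\M(\hyp)=\M^*(\hyp)=\{\Sigma\in\PD_V:\rho^2_{ac'}<\rho^2_{ac}\text{ or }\rho_{ac'}=0\}$.
\end{prp}

In the first line, $o$ acts as a noisy measurement of $a$, and $x$ as one of $c$. The second line forces $\rho^2_{ox}=\rho^2_{oc'}$. The third prevents $o$ from being independent of $a$ unless $\rho_{ac'}=0$. These last two lines are the two lists mentioned in the introduction.

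\subsection{Vector auxiliary variables}
Call a set \emph{enumerable} if it is a union $\bigcup_{k\ge1}M_k$ of semialgebraic sets, where some algorithm produces a description of $M_k$ from $k$.

\begin{theorem}\label{thm:vector}
A set $M\subseteq\PD_V$ equals $\M^*(\hyp)$ for some hypothesis $\hyp$ if and only if it is admissible and enumerable. The hypothesis can be chosen of order at most two.
\end{theorem}

Thus leaving the dimensions unspecified strictly increases what can be expressed. On $V=\{a,c\}$, one finite hypothesis is equivalent to the statement that $\rho_{ac}$ is rational. No hypothesis with scalar auxiliary variables can say this. For any recursively enumerable set $K\subseteq\{2,3,\ldots\}$, another hypothesis is equivalent to the statement that $\rho_{ac}=0$ or $1/|\rho_{ac}|\in K$. If $K$ is not recursive, no algorithm decides whether a given rational correlation is compatible with this fixed hypothesis.

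\section{Application to directed acyclic graph models}\label{sec:dag}

A Gaussian distribution with positive definite covariance is Markov with respect to a DAG if each variable is a linear combination of its parents plus an error, the errors being independent with positive variances. Equivalently, it satisfies the relations given by d-separation \citep{lauritzen1996}. Let $G_1$ and $G_2$ be DAGs on a common finite set of scalar variables containing $V$. Write $\M(G_1,G_2)$ for the set of covariance matrices of $V$ under all such distributions that are Markov with respect to both graphs.

\begin{theorem}\label{thm:dag}
A set $M\subseteq\PD_V$ equals $\M(G_1,G_2)$ for some pair of DAGs if and only if it is admissible and semialgebraic.
\end{theorem}

So two graphs imply as wide a range of inequalities as arbitrary lists of relations do. On a tree, a comparison of two conditioning sets can be settled by inspecting paths \citep[Section~3]{chaudhuri2014}. The next result shows that no efficient rule of this kind should be expected once a second graph is present. Recall that $\forall\mathbb{R}$ is the class of problems that reduce in polynomial time to the truth of a universal sentence about the ordered field of real numbers. It contains coNP.

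\begin{cor}\label{cor:hard}
Given two DAGs and vertices $a,c,z$, it is $\forall\mathbb{R}$-complete to decide whether $\rhsq{a}{c}{z}\le\rho^2_{ac}$ throughout $\M(G_1,G_2)$. The problem remains hard for pairs of graphs that together imply no conditional independence relation among $a$, $c$ and $z$.
\end{cor}

This is a graphical counterpart, for inequalities, of the theorem of \citet{boege2021} on implications among arbitrary relations.

\section{Necessity of the conditions}\label{sec:sharp}

Throughout this section $V=\{a,c,z\}$, and $\mathcal{C}=\{\Sigma\in\PD_V:\rhsq{a}{c}{z}\le\rho^2_{ac}\}$ is the set on which the conclusion of \eqref{eq:basic} holds.

\subsection{The size of the conditioning sets}
The assumptions in \eqref{eq:basic} have order one. Hypotheses of order one have an extra closure property. Entrywise products were used earlier in the study of Gaussian conditional independence by \citet{matus2005}.

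\begin{prp}\label{prp:hadamard}
If $\hyp$ has order at most one, then the correlation matrices in $\M(\hyp)$ are closed under the entrywise product. The same holds for $\M^*(\hyp)$.
\end{prp}

Take $\rho_{az}=\rho_{cz}=1/2$ and $\rho_{ac}=1/6$. Then $\rho_{ac\mid z}=-1/9$, so this matrix lies in the interior of $\mathcal{C}$. Its entrywise square has $\rho_{ac}=1/36$ and $\rho_{ac\mid z}=-1/27$, and lies outside $\mathcal{C}$. Hence no hypothesis of order one, however many auxiliary variables it has, is necessary and sufficient for the comparison in \eqref{eq:basic}. The order two in Theorems~\ref{thm:scalar} and~\ref{thm:vector} and in Corollary~\ref{cor:compare} is the least possible.

\subsection{The auxiliary variables and the second graph}
If $H=\emptyset$, then $\M(\hyp)$ either equals $\PD_V$ or has empty interior. So $\mathcal{C}$ cannot be described without auxiliary variables.

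The marginal model of a single DAG is a continuous image of a connected parameter set. The admissible semialgebraic set on which $\rho^2_{ac}\in\{0,1/4\}$ is not connected. So one graph is not enough in Theorem~\ref{thm:dag}.

\section{Discussion}

Once unobserved variables are allowed, the distinction between qualitative and quantitative assumptions on Gaussian correlations almost disappears. Apart from semialgebraicity and invariance, the only limit on a qualitative assumption is that it cannot exclude complete independence. The simplicity of the known rules for trees and polytrees therefore comes from the graphs, and is not a property of conditional independence itself.

The hypotheses that we construct are large, and we do not propose them as models for data. Proposition~\ref{prp:example} shows that particular comparisons can have short exact descriptions, and it would be useful to find others. We have not characterised the sets described by hypotheses of order one, or by a single DAG. We have also assumed throughout that the auxiliary variables are jointly Gaussian with $V$.

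\appendix

\section{Proofs}\label{sec:proofs}

{\bf Notation:} An invertible linear transformation of a single variable does not affect conditional independence. So, except in the proof of Theorem~\ref{thm:dag}, we standardise each variable, scalar or vector, to have identity covariance. We write $R_{uv}=R_{vu}^T$ for the cross-covariance matrix of $u$ and $v$. Then
\begin{equation}\label{eq:one}
\cind{u}{v}{w}\iff R_{uv}=R_{uw}R_{wv},
\end{equation}
and, provided $w\ind w'$,
\begin{equation}\label{eq:two}
\cind{u}{v}{ww'}\iff R_{uv}=R_{uw}R_{wv}+R_{uw'}R_{w'v}.
\end{equation}
We fix an ordering of $V$ and identify a correlation matrix $R$ on $V$ with the vector $r=(r_{ab})_{a<b}$. An admissible set is determined by the correlation matrices that it contains.

\begin{lem}\label{lem:balance}
Suppose that
\begin{equation}\label{eq:balance}
\cind{o}{xx'}{w},\qquad\cind{o}{xx'}{w'},\qquad\cind{w}{w'}{x},\qquad\cind{w}{w'}{x'}.
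\end{equation}
Then $R_{ox}R_{xo}=R_{ox'}R_{x'o}$.
\end{lem}
\begin{proof}
By \eqref{eq:one}, $R_{ox}R_{xo}=R_{ow}R_{wx}R_{xw'}R_{w'o}=R_{ow}R_{ww'}R_{w'o}$. The same calculation applies to $x'$.
\end{proof}

\begin{lem}\label{lem:switch}
Let $a$ and $b$ be scalars, and consider the relations
\begin{equation}\label{eq:switch}
s\ind a,\qquad\cind{a}{b}{sx}.
\end{equation}
\begin{enumerate}
\item If they hold and $r_{ab}\ne0$, then $R_{xa}\ne0$.
\item A Gaussian vector with positive definite covariance, which contains $a$, $b$ and $x$ and has $R_{xa}\ne0$, can be extended by a scalar $s$ so that \eqref{eq:switch} holds and the covariance stays positive definite.
\end{enumerate}
\end{lem}
\begin{proof}
Part 1. If $R_{xa}=0$, then $a$ is uncorrelated with $(s,x)$. So $r_{ab}$ equals the conditional covariance of $a$ and $b$ given $(s,x)$, which is zero.

Part 2. Let $K$ be the inverse of the conditional covariance matrix of $(a,b)$ given $x$. Put $\beta=-K_{ab}$ and $s'=a+\beta b+e$, where $e$ is standard normal and independent of the given vector. Given $(s',x)$, the inverse covariance matrix of $(a,b)$ is $K+(1,\beta)^T(1,\beta)$. This is diagonal, so $\cind{a}{b}{s'x}$. Since $R_{xa}\ne0$, there is a vector $\gamma$ such that $s=s'-\gamma^Tx$ is uncorrelated with $a$. Conditioning on $(s,x)$ is the same as conditioning on $(s',x)$. The term $e$ ensures positive definiteness.
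\end{proof}

By a \emph{system} we mean a finite list of polynomial equations in unknown real square matrices and their transposes. The unknowns have a common size and need not commute. The coefficients are integer polynomials in the parameters $r_{ab}$, and constant terms are multiples of the identity. The system is \emph{solvable at $R$} if, for these values of the parameters, it has a solution of some size $d\ge1$.

\begin{lem}\label{lem:compile}
From any system one can construct a hypothesis $\hyp$ of order two with the following properties, for every positive definite correlation matrix $R$ on $V$.
\begin{enumerate}
\item If $R\in\M^*(\hyp)$ and $R\ne I$, then the system is solvable at $\Delta R\Delta$ for some diagonal matrix $\Delta$ with diagonal entries $\pm1$.
\item If the system is solvable at $R$, then $R\in\M^*(\hyp)$. If it has a solution of size one, then $R\in\M(\hyp)$.
\end{enumerate}
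\end{lem}
\begin{proof}
\emph{Normal form.} Replace each parameter $r_{ab}$ by a new unknown $A_{ab}$. Add equations saying that $A_{ab}$ commutes with every original unknown and with its transpose. A solution of the original system at $R$ gives a solution of the new one with $A_{ab}=r_{ab}I$. Conversely, suppose that the new system has a solution for which
\begin{equation}\label{eq:eigen}
\{f:A_{ab}f=r_{ab}f\text{ for all }a<b\}\ne\{0\}.
\end{equation}
This subspace is invariant under the original unknowns and their transposes. Their restrictions to it, written in an orthonormal basis, solve the original system at $R$.

Next we rewrite the new system so that it consists of one equation $A_0=I$ and of equations
\begin{equation}\label{eq:gate}
B_1C_1+B_2C_2=B_3C_3,
\end{equation}
in which each letter is an unknown or the transpose of an unknown. The equation $OA_0+OA_0=OA_0$ forces an unknown $O$ to be zero. With $O$ and $A_0$ available, sums, products and equalities are all instances of \eqref{eq:gate}. So it is enough to move negative terms to the other side of each equation and to name every intermediate result by a new unknown. Adding equations $AA_0+OA_0=AA_0$ if needed, we may assume that each unknown occurs in an equation \eqref{eq:gate}.

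\smallskip
\emph{The hypothesis.} There is an auxiliary variable $o$, and there are auxiliary variables that we call \emph{nodes}. The nodes, all distinct, are as follows.
\begin{itemize}
\item There is one node $x_0$.
\item For each unknown $A$ there are two nodes $p_A,q_A$. The ordered pair $(p_A,q_A)$ is the \emph{register} of $A$, and $(q_A,p_A)$ is the register of $A^T$. These pairs carry the labels $A$ and $A^T$.
\item For each equation \eqref{eq:gate} there are five nodes $x,y_1,y_2,y_3,z$. The pair $(x,y_i)$ carries the label $B_i$, and $(y_i,z)$ carries the label $C_i$.
\item For each of these six pairs there is a further pair of nodes, its \emph{relay}, with the same label.
\end{itemize}
To \emph{link} two disjoint ordered pairs $(x,y)$ and $(x',y')$ means to impose
\begin{equation}\label{eq:link}
\begin{gathered}
\cind{x}{x'}{o},\qquad\cind{x}{y'}{y},\qquad\cind{x}{y'}{x'},\\
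\cind{y}{y'}{o},\qquad\cind{x'}{y}{y'},\qquad\cind{x'}{y}{x}.
\end{gathered}
\end{equation}
This list is unchanged if the two pairs are exchanged, or if both are reversed. Fix $a_0\in V$. The hypothesis $\hyp$ consists of the following relations, where the auxiliary variables $w$, $w'$ and $s$ are new at each use.
\begin{enumerate}
\item[(H1)] The relations \eqref{eq:balance} with $x'=x_0$, for each node $x\ne x_0$. The same relations with $x'=a_0$, for each $x\in V\setminus\{a_0\}$.
\item[(H2)] The relations \eqref{eq:switch} with $x=x_0$, for each $a<b$ in $V$.
\item[(H3)] For each equation \eqref{eq:gate}, the relations $y_1\ind y_2$, $\cind{x}{z}{y_1y_2}$ and $\cind{x}{z}{y_3}$. Each of its six pairs is linked to its relay, and the relay is linked to the register of its label.
\item[(H4)] The relation $\cind{p}{q}{o}$, where $(p,q)$ is the register of $A_0$.
\item[(H5)] The relation $\cind{x_0}{a}{o}$ for each $a\in V$. Further, for each $a<b$, with $(p,q)$ the register of $A_{ab}$,
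\[
\cind{p}{x_0}{o},\qquad\cind{p}{a}{x_0},\qquad\cind{q}{b}{o},\qquad\cind{p}{b}{q},\qquad\cind{p}{b}{a}.
\]
\end{enumerate}

\smallskip
\emph{Part 1.} Consider an extension of $R\ne I$ that satisfies $\hyp$. For each node $x$ put $J_x=R_{xo}$. By (H1) and Lemma~\ref{lem:balance}, the positive semidefinite matrix
\[
E=J_x^TJ_x
\]
is the same for all nodes. Likewise $R_{oa}R_{oa}^T$ is the same for all $a\in V$, so the column vectors $R_{oa}$ agree up to sign. Change the signs of components of $V$ so that they all equal one vector $\xi$. This replaces $R$ by some $\Delta R\Delta$, whose entries we continue to call $r_{ab}$.

By (H5), $R_{x_0a}=J_{x_0}\xi$ for all $a\in V$. Some $r_{ab}$ is non-zero, so (H2) and Lemma~\ref{lem:switch} give $J_{x_0}\xi\ne0$. Thus $\xi^TE\xi>0$. Hence $E$ has an eigenvalue $\lambda>0$, with eigenspace $F$, such that the orthogonal projection $\xi_F$ of $\xi$ on $F$ is non-zero. We construct a solution acting on $F$.

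Let $(x,y)$ and $(x',y')$ be linked, and put $T=J_x^TR_{xy}J_y$ and $T'=J_{x'}^TR_{x'y'}J_{y'}$. By \eqref{eq:one} and \eqref{eq:link},
\[
R_{xy}J_yJ_{y'}^T=R_{xy'}=J_xJ_{x'}^TR_{x'y'}.
\]
Multiplying on the right by $J_{y'}$ gives
\begin{equation}\label{eq:transport}
R_{xy}J_yE=J_xT'.
\end{equation}
Multiplying this on the left by $J_x^T$ gives $TE=ET'$. By symmetry $T'E=ET$, and therefore $TE^2=ET'E=E^2T$. Since $E$ is positive semidefinite, it is a polynomial in $E^2$. So $T$ commutes with $E$, and by symmetry so does $T'$. Both matrices and their transposes thus leave $F$ invariant, and $TE=ET'$ shows that $T$ and $T'$ agree on $F$.

Define the \emph{value} of the pair $(x,y)$ to be the operator $[x,y]=\lambda^{-2}T|_F$ on $F$. Linked pairs have equal values, and $[y,x]=[x,y]^T$. From \eqref{eq:transport},
\begin{equation}\label{eq:value}
R_{xy}J_yf=\lambda J_x[x,y]f\qquad\text{for all }f\in F.
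\end{equation}
Assign to each unknown the value of its register. By the links in (H3), each labelled pair then has the value of its label.

For an equation \eqref{eq:gate}, the relations in (H3), with \eqref{eq:one} and \eqref{eq:two}, give
\[
R_{xy_1}R_{y_1z}+R_{xy_2}R_{y_2z}=R_{xy_3}R_{y_3z}.
\]
Apply both sides to $J_zf$ with $f\in F$, and use \eqref{eq:value} twice in each term. The result is
\[
\lambda^2J_x(B_1C_1+B_2C_2-B_3C_3)f=0.
\]
Since $\lambda>0$, the map $J_x$ is injective on $F$, so \eqref{eq:gate} holds. For the register of $A_0$, (H4) gives $R_{pq}=J_pJ_q^T$. Hence $T=E^2$ and $A_0=I$.

Finally let $(p,q)$ be the register of $A_{ab}$. By (H5), $R_{pa}=J_pJ_{x_0}^TJ_{x_0}\xi=J_pE\xi$ and $R_{qb}=J_q\xi$. The last two relations in (H5) give
\[
R_{pq}J_q\xi=R_{pb}=r_{ab}J_pE\xi.
\]
Multiplying by $J_p^T$ gives $T\xi=r_{ab}E^2\xi$, where $T=J_p^TR_{pq}J_q$. As $T$ commutes with $E$, it commutes with the projection on $F$. Hence $A_{ab}\xi_F=r_{ab}\xi_F$. So \eqref{eq:eigen} holds, and Part~1 follows.

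\smallskip
\emph{Part 2.} Take a solution of size $d$ of the system in normal form, with $A_{ab}=r_{ab}I$. Leave aside the variables $s$ for the moment, and give every other auxiliary variable dimension $d$. Let $\xi\in\mathbb{R}^d$ be a unit vector, let $t>0$, and put $\delta=t^4$. Define a symmetric matrix with identity diagonal blocks, with $R$ on $V$, and with the following further blocks.
\begin{itemize}
\item $R_{ox}=t^2I$ for each node $x$. For $a\in V$, $R_{oa}=t^2\xi$ and $R_{x_0a}=\delta\xi$.
\item For each use of \eqref{eq:balance}, where now $R_{ox}=R_{ox'}$, put $R_{ow}=R_{ow'}=tI$ and $R_{ww'}=t^{-2}R_{ox}R_{xo}$. Each of $R_{wx}$, $R_{w'x}$, $R_{wx'}$ and $R_{w'x'}$ equals $t^{-1}R_{ox}$.
\item $R_{xy}=\delta B$ for each pair $(x,y)$ with label $B$.
\item For each link between pairs with label $B$, $R_{xx'}=R_{yy'}=\delta I$ and $R_{xy'}=R_{x'y}=\delta^2B$.
\item $R_{xz}=\delta^2B_3C_3$ for each equation \eqref{eq:gate}.
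\item For the register $(p,q)$ of $A_{ab}$, $R_{px_0}=\delta I$, $R_{pa}=\delta^2\xi$, $R_{qb}=\delta\xi$ and $R_{pb}=\delta^2r_{ab}\xi$.
\end{itemize}
All other blocks are zero. These assignments do not conflict. Indeed, every link involves a relay, and a relay is linked to just two pairs, which are disjoint and are not relays. Substitution in \eqref{eq:one} and \eqref{eq:two} verifies (H1), (H3), (H4) and (H5).

As $t\to0$, the matrix tends to the block diagonal matrix with blocks $R$ and $I$. So it is positive definite for some $t>0$. Since $R_{x_0a}=\delta\xi\ne0$ for each $a\in V$, Lemma~\ref{lem:switch} allows us to add the scalars $s$ in (H2), one at a time.
\end{proof}

We use two standard facts about semialgebraic sets. First, a coordinate projection of a semialgebraic set is semialgebraic, and a description of it can be computed. This is the Tarski--Seidenberg theorem \citep{bpr2006}. Second, every semialgebraic set is a coordinate projection of the real zero set of one integer polynomial. To see this, write the set as a union of intersections of conditions $p=0$ and $p>0$. Replace each $p>0$ by $w^2p-1=0$ with a new variable $w$. Then replace intersections by sums of squares and unions by products.

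\pf{Theorem \ref{thm:scalar}}
Clearly $(iii)$ implies $(i)$. Assume $(i)$. Independent variables satisfy every relation, and the relations are unaffected by rescaling, so $M$ is admissible. Each relation is the vanishing of a minor of the extended covariance matrix, and positive definiteness is the positivity of its principal minors. So $M$ is a projection of a semialgebraic set, which proves $(ii)$.

Assume $(ii)$. Choose an integer polynomial $P$ such that a positive definite correlation matrix $R$ lies in $M$ exactly when $P(r,w_1,\ldots,w_k)=0$ for some real $w_1,\ldots,w_k$. Consider the system
\begin{equation}\label{eq:commuting}
W_i=W_i^T,\qquad W_iW_j=W_jW_i,\qquad P(r,W_1,\ldots,W_k)=0.
\end{equation}
If $R\in M$, it has a solution of size one. Conversely, the matrices in a solution of any size have a common real eigenvector. Their eigenvalues on it give a real zero of $P(r,\cdot)$, so $R\in M$.

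Let $\hyp$ be the hypothesis of Lemma~\ref{lem:compile}. Part~2 of the lemma gives $M\subseteq\M(\hyp)$. By Part~1, a correlation matrix $R\in\M^*(\hyp)$ either equals $I$ or satisfies $\Delta R\Delta\in M$ for some $\Delta$. In both cases $R\in M$, since $M$ is admissible. Hence $M\subseteq\M(\hyp)\subseteq\M^*(\hyp)\subseteq M$.\hfill$\square$

\pf{Proposition \ref{prp:example}}
Suppose that the relations hold, possibly with vector auxiliary variables, and that $r_{ac'}\ne0$. By Lemma~\ref{lem:switch}, $R_{oa}\ne0$. The first line gives $R_{oc'}=r_{ac'}R_{oa}$ and $R_{ox}=r_{ac}R_{oa}R_{cx}$. Lemma~\ref{lem:balance} then gives $r_{ac'}^2=r_{ac}^2R_{cx}R_{xc}$. By positive definiteness $R_{cx}R_{xc}<1$, so $r_{ac'}^2<r_{ac}^2$.

Conversely, a correlation matrix in the stated set has $r_{ac'}=\kappa r_{ac}$ for some $|\kappa|<1$. Put $x=\kappa c+\sqrt{1-\kappa^2}\,e$, with $e$ an independent standard normal, so that $r_{ax}=r_{ac'}$. Set $r_{ov}=t^2r_{av}$ for $v\in\{a,c,c',x\}$, and
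\[
r_{ow}=r_{ow'}=t,\qquad r_{wx}=r_{w'x}=r_{wc'}=r_{w'c'}=tr_{ac'},\qquad r_{ww'}=t^2r_{ac'}^2.
\]
Set the remaining correlations of $w$ and $w'$ to zero. For small $t>0$ this matrix is positive definite, and it satisfies the first two lines. Lemma~\ref{lem:switch} supplies $s$.\hfill$\square$

\pf{Theorem \ref{thm:vector}}
The set $\M^*(\hyp)$ is admissible as before. For each choice of dimensions, the matrices that have an extension form a semialgebraic set whose description can be computed. Running through all choices shows that $\M^*(\hyp)$ is enumerable.

Conversely, let $M=\bigcup_kM_k$ be admissible and enumerable. By the last paragraph of the proof of Theorem~\ref{thm:scalar}, with $\M^*$ in place of $\M$, it is enough to find a system that is solvable at $R$ exactly when $R\in M$.

\smallskip
\emph{A machine.} We use machines over the reals in the sense of \citet{bss1989}, with finitely many registers, all initially zero. An instruction stores $0$, $1$ or a parameter $r_{ab}$ in a register, stores the sum, difference or product of two registers, branches on the sign of a register, or halts. Registers holding integers can be increased, decreased and tested for zero. So finitely many of them can carry out any given recursive computation \citep{minsky1967}. An integer polynomial, specified by an integer code, can be evaluated at $r$ with two further registers, one for the current monomial and one for the running sum. Hence there is one such machine which tests whether $R\in M_k$ for $k=1,2,\ldots$, and halts exactly when $R\in M$.

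\smallskip
\emph{A periodic orbit.} Let a state in $\mathbb{R}^m$ consist of the registers, the number of the current instruction, and a clock. The initial state has clock zero. Define $f_r:\mathbb{R}^m\to\mathbb{R}^m$ as follows. At a halting instruction, $f_r$ returns the initial state. At any other instruction, it performs the instruction and adds one to the clock. If the instruction coordinate is not a valid instruction number, it only adds one to the clock.

If the machine halts, the initial state is periodic. Conversely, a periodic orbit must contain a halting state, since otherwise the clock increases for ever. It therefore contains the initial state too, and the halting state is reached from there. Thus $R\in M$ if and only if $f_r$ has a periodic point.

\smallskip
\emph{The system.} The graph of $(r,x)\mapsto f_r(x)$ is semialgebraic. Choose an integer polynomial $P$ such that $y=f_r(x)$ exactly when $P(r,x,y,w)=0$ for some real vector $w$. Take unknowns $X_1,\ldots,X_m$, $Y_1,\ldots,Y_m$, $W_1,\ldots,W_k$ and $U$. Require all of them except $U$ to be symmetric and to commute with one another, and impose
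\[
P(r,X,Y,W)=0,\qquad U^TU=I,\qquad Y_i=U^TX_iU\quad(1\le i\le m).
\]
A periodic orbit of length $d$ gives a solution of size $d$. The diagonal matrices $X_i$, $Y_i$ and $W_j$ list the coordinates of its states, of their successors and of the corresponding vectors $w$, and $U$ is a cyclic permutation matrix.

Conversely, in any solution the commuting symmetric matrices can be diagonalised simultaneously. Let $x^{(j)}$ and $y^{(j)}$ in $\mathbb{R}^m$ collect the $j$th diagonal entries of the $X_i$ and of the $Y_i$. The first equation gives $y^{(j)}=f_r(x^{(j)})$. By the other equations, the tuples $(X_i)$ and $(Y_i)$ are conjugate, so they have the same joint eigenvalues. Hence $f_r$ maps the non-empty finite set $\{x^{(1)},\ldots,x^{(d)}\}$ into itself, and has a periodic point.\hfill$\square$

\pf{Theorem \ref{thm:dag}}
The Markov properties of two DAGs form a hypothesis, so necessity follows from Theorem~\ref{thm:scalar}. For sufficiency, write $M=\M(\hyp)$ by the same theorem. Put $N=V\cup H$ and $m=|N|$. We construct two DAGs such that the possible covariance matrices of $N$ are exactly the positive definite matrices satisfying the relations of $\hyp$. All variables in this proof are scalars, and they are not standardised. We write $\pi y=\mathrm{E}[y\mid N]$ for the projection of $y$ on the linear span of $N$.

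\smallskip
\emph{The graphs.} We introduce a list of \emph{probes} $h_1,\ldots,h_\ell$, each with a set $P_i\subseteq N$. For each $v\in N$ there is a probe with set $\{v\}$, the \emph{proxy} of $v$. For each relation $\cind{u}{v}{W}$ of $\hyp$ there is a probe with set $\{u\}\cup W$, the \emph{test} of the relation. The other probes are \emph{free} and have set $N$. List the proxies and tests in any order, put one free probe between each consecutive two, and end the list with $m$ free probes.

Put $g_1=h_1$, and introduce variables $z_i$ and $g_i$ for $2\le i\le\ell$. Let $Y$ be the set of all $h_i$, $z_i$ and $g_i$, and let $\Gamma=\{g_i:i>\ell-m\}$. The following pairs in $Y$ are called \emph{forbidden}:
\begin{itemize}
\item $\{z_i,h_i\}$ and $\{g_i,g_{i-1}\}$, for $2\le i\le\ell$;
\item the test of $\cind{u}{v}{W}$ together with the proxy of any member of $\{v\}\cup W$.
\end{itemize}
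Finally introduce $S=\{s_y:y\in Y\}$, $X=\{x_v:v\in N\}$, and a set $L$ with one variable $l_{yy'}$ for each pair $\{y,y'\}$ of distinct members of $Y$ that is not forbidden. Both graphs have vertex set $N\cup S\cup Y\cup X\cup L$.

In $G_1$ the sets come in the order $N,S,Y,X,L$. The graph is complete on $N$, and members of $S$ have no parents. Each $y\in Y$ has the parent $s_y$. The other parents are $P_i$ for $h_i$, and, when $i\ge2$, $\{g_{i-1},h_i\}$ for $z_i$ and $\{g_{i-1},z_i\}$ for $g_i$. The parents of $x_v$ are $S\cup\Gamma$ and the earlier members of $X$. A member of $L$ has all earlier vertices as parents.

In $G_2$ the sets come in the order $L,Y,X,N,S$. Members of $L$ have no parents. The parents of $y\in Y$ are the variables $l_{yy'}$. The parents of $x_v$ are $Y$ and the earlier members of $X$. The only parent of $v\in N$ is $x_v$. A member of $S$ has all earlier vertices as parents.

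\smallskip
\emph{Part 1: the graphs imply the relations.} Consider a distribution that is Markov with respect to both graphs. By $G_2$, forbidden pairs are uncorrelated. By $G_1$, each $y\in Y$ is a linear combination of its parents outside $S$ plus a term $e_y$, which absorbs $s_y$. The terms $e_y$ are independent of one another and of $N$.

\noindent\emph{Case 1.} Suppose that $\pi g=0$ for all $g\in\Gamma$. By $G_1$, $S$ is independent of $N$, and so $\pi x_v=0$ for all $v$. In particular $\Cov(v,x_v)=0$, so the edge $x_v\to v$ has coefficient zero in $G_2$. The members of $N$ then equal their errors in $G_2$. They are independent and satisfy every relation.

\noindent\emph{Case 2.} Suppose that $\pi g\ne0$ for some $g\in\Gamma$. We first show that, for $i\ge2$,
\begin{equation}\label{eq:and}
\pi g_i\ne0\quad\Longrightarrow\quad\pi g_{i-1}\ne0\ \text{ and }\ \pi h_i\ne0.
\end{equation}
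We have $h_i=\pi h_i+e_{h_i}$, with $e_{h_i}$ independent of $g_{i-1}$. So $\Cov(g_{i-1},h_i)=\Cov(\pi g_{i-1},\pi h_i)$, and this vanishes if the conclusion of \eqref{eq:and} fails. In that case $\Cov(z_i,h_i)=0$ forces the coefficient of $h_i$ in $z_i$ to be zero. Then $g_i$ is a linear combination of $g_{i-1}$, $e_{z_i}$ and $e_{g_i}$. Now $\Cov(g_i,g_{i-1})=0$ forces the coefficient of $g_{i-1}$ in this combination to be zero. So $\pi g_i=0$, which proves \eqref{eq:and}.

By repeated use of \eqref{eq:and}, every proxy and every test has a non-zero projection. The projection of the proxy of $v$ is thus a non-zero multiple of $v$. Let $h$ be the test of $\cind{u}{v}{W}$. Distinct probes have the same covariance as their projections. So, by the forbidden pairs, $\pi h$ is uncorrelated with $W$ and with $v$. As a non-zero combination of $u$ and $W$ that is uncorrelated with $W$, it is a non-zero multiple of $u-\mathrm{E}[u\mid W]$. This residual is therefore uncorrelated with $v$, that is, $\cind{u}{v}{W}$.

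\smallskip
\emph{Part 2: every solution extends.} Let $N$ have a positive definite covariance matrix $\Sigma_{NN}$ that satisfies the relations. We construct $Y$, then $S$ and $X$, and then $L$.

For each probe choose a non-zero element $\phi_i$ of the span of $P_i$. For the proxy of $v$ take $v$, and for the test of $\cind{u}{v}{W}$ take $u-\mathrm{E}[u\mid W]$. For the free probes make a generic choice. Of two consecutive probes at least one is free. So $\Cov(\phi_{i-1},\phi_i)\ne0$ for all $i\ge2$, and the last $m$ of the $\phi_i$ form a basis of the span of $N$.

Let the $e_y$ be independent standard normal variables, independent of $N$. For $t>0$ put $h_i=t\phi_i+e_{h_i}$. For $i\ge2$, writing $g=g_{i-1}$ and $h=h_i$, put
\[
z_i=t\Bigl(g-\frac{\sigma_{gh}}{\sigma_{hh}}h\Bigr)+e_{z_i},\qquad
g_i=t\Bigl(z_i-\frac{\sigma_{z_ig}}{\sigma_{gg}}g\Bigr)+e_{g_i}.
\]
All forbidden pairs are then uncorrelated. As $t\to0$, each $y\in Y$ tends to $e_y$ in mean square. In particular $\Sigma_{YY}\to I$ and $\pi y\to0$. Substitution gives $\sigma_{gh}=t\Cov(\pi g,\phi_i)$ and
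\[
\pi g_i=-t^3\,\frac{\sigma_{gh}}{\sigma_{hh}}\Bigl(\phi_i-\frac{\Cov(\pi g,\phi_i)}{\sigma_{gg}}\,\pi g\Bigr).
\]
We claim that $\pi g_i\ne0$ for small $t>0$, and that the line it spans tends to the line spanned by $\phi_i$. This is clear for $i=1$. If it holds for $i-1$, then $\sigma_{gh}\ne0$ for small $t$, because $\Cov(\phi_{i-1},\phi_i)\ne0$. The last bracket tends to $\phi_i$, so the claim holds for $i$. Now fix $t$ so small that $\{\pi g:g\in\Gamma\}$ is a basis of the span of $N$ and $\Sigma_{YY}$ is strictly diagonally dominant.

Next, for $0\le\theta<1$, realise each $e_y$ as $\sqrt{1-\theta}\,s_y+\sqrt{\theta}\,e'_y$, where the $s_y$ and $e'_y$ are independent standard normal variables, independent of $N$. Consider the column vectors $U=(N,Y)$ and $Q=(\Gamma,S)$, which have the same length. The matrix $\Sigma_{UU}$ is positive definite and does not depend on $\theta$. At $\theta=0$, the entries of $U$ and those of $Q$ are both bases of the span of $N\cup S$. So $\Sigma_{QU}$ is invertible at $\theta=0$, and hence for all small $\theta$. For $\tau>0$ put
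\[
B=\Sigma_{NU}-\tau\,(I\ \ 0),\qquad\widehat X=B\Sigma_{QU}^{-1}Q,\qquad\Omega=\Sigma_{NN}-\tau I-\Var(\widehat X).
\]
Then $\Cov(\widehat X,U)=B$. At $\theta=0$ the entries of $\widehat X$ lie in the span of $U$, so that
\[
\Var(\widehat X)=B\Sigma_{UU}^{-1}B^T=\Sigma_{NN}-2\tau I+\tau^2(\Sigma_{UU}^{-1})_{NN},\qquad
\Omega=\tau I-\tau^2(\Sigma_{UU}^{-1})_{NN}.
\]
Fix $\tau$ so small that this last matrix is positive definite. By continuity we can then fix $\theta>0$ so that $\Omega$ is still positive definite.

Put $X=\widehat X+\zeta$, where $\zeta$ is Gaussian with covariance $\Omega$ and independent of everything so far. Since $G_1$ is complete on $N$ and on $X$, the vector $(N,S,Y,X)$ is Markov with respect to the corresponding part of $G_1$. All its error variances are positive. Moreover $\Var(X)=\Sigma_{NN}-\tau I$ and $\Cov(X,U)=B$. Hence the vector $\eta=N-X$ satisfies
\begin{equation}\label{eq:eta}
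\Cov(\eta,Y)=0,\qquad\Cov(\eta,X)=0,\qquad\Var(\eta)=\tau I.
\end{equation}

It remains to add $L$. The law of $Y$ has a representation
\[
y=\sum_{y'}c_{y,y'}\,l_{yy'}+\varepsilon_y,
\]
where the sum is over the pairs that are not forbidden, the $l_{yy'}$ are standard normal, and all the $l_{yy'}$ and $\varepsilon_y$ are independent. Indeed, take $|c_{y,y'}|=|\sigma_{yy'}|^{1/2}$, with signs such that $c_{y,y'}c_{y',y}=\sigma_{yy'}$, and take $\Var(\varepsilon_y)=\sigma_{yy}-\sum_{y'\ne y}|\sigma_{yy'}|>0$. Draw $L$ from its conditional law given $Y$ in this representation, conditionally independently of $(N,S,X)$.

The full covariance matrix is positive definite. The distribution is Markov with respect to $G_1$, which places no restriction on $L$. For $G_2$, the law of $(L,Y)$ has the required form by construction, and $\cind{X}{L}{Y}$. By \eqref{eq:eta}, $v=x_v+\eta_v$, where the $\eta_v$ are independent of one another and of $(L,Y,X)$. Finally $G_2$ places no restriction on $S$. So the distribution is Markov with respect to both graphs.\hfill$\square$

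\pf{Corollary \ref{cor:hard}}
The comparison fails exactly when there are a symmetric matrix $\Sigma$, coefficient matrices $\Lambda_1,\Lambda_2$ supported on the two graphs, and positive diagonal matrices $\Omega_1,\Omega_2$, such that $(I-\Lambda_i)\Sigma(I-\Lambda_i)^T=\Omega_i$ for $i=1,2$ and $\rhsq{a}{c}{z}>\rho^2_{ac}$. This is an existential sentence of polynomial length, so the problem is in $\forall\mathbb{R}$.

It is $\forall\mathbb{R}$-complete to decide whether an integer polynomial $p(w)$ of degree at most four has no real zero \citep{ss2017}. Let $V=\{a,c,z\}$. Let $P_{\mathcal{C}}(r,w')$ be a fixed polynomial describing the set $\mathcal{C}$ of Section~\ref{sec:sharp}, as in the proof of Theorem~\ref{thm:scalar}. Form the system \eqref{eq:commuting} with $P=P_{\mathcal{C}}(r,w')\,p(w)$, and apply the constructions of Lemma~\ref{lem:compile} and Theorem~\ref{thm:dag}. These take polynomial time, since $P$ has bounded degree and its coefficients can be built by doubling and adding one.

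If $p$ has no real zero, then $\M(G_1,G_2)=\mathcal{C}$. Otherwise $\M(G_1,G_2)=\PD_V$, which is strictly larger by the example in Section~\ref{sec:sharp}. In both cases the set has non-empty interior, so no relation among $a$, $c$ and $z$ holds throughout it.\hfill$\square$

\pf{Proposition \ref{prp:hadamard}}
Let $(R_{uv})$ and $(R'_{uv})$ be standardised extensions of two correlation matrices. The matrix with blocks $R_{uv}\otimes R'_{uv}$ is a principal submatrix of the Kronecker product of the two extensions, so it is positive definite. Its diagonal blocks are identities, and on $V$ it is the entrywise product. It inherits each equation $R_{uv}=0$. By the multiplication rule for Kronecker products, it also inherits each equation \eqref{eq:one}. If all the original blocks are scalars, so are the new ones.\hfill$\square$

\end{document}
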